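\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\comp}{\text{\normalfont\scshape comp}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Rademacher--Shtarkov Complexity That Characterizes\\ Learning with Arbitrary Bounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For general losses, Rademacher, Shtarkov and PAC-Bayesian complexities give sufficient conditions for learning, but not necessary ones. We show that their common idea, the ability of a model to fit noise, gives a condition that is both. Let $\comp(\gamma)$ be the largest amount by which the expected minimal training loss on an i.i.d.\ sample falls below the generalized entropy of the sample, after a charge of $\gamma$ per outcome. For every loss in $[0,1]$ on a finite outcome space $\cZ$, every model, and proper or improper learning, the number $n(\gamma)$ of outcomes needed for excess risk $\gamma$ satisfies
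\[
\comp(\gamma)\;\le\; n(\gamma)\;\le\; 64\,\comp(\gamma/2)\,\log(2|\cZ|)/\gamma^2 .
\]
Both inequalities are sharp up to constants. They hold even where uniform convergence and all empirical risk minimizers fail. We deduce that estimating the optimal risk is as hard as attaining it, up to logarithms and powers of the accuracy. We also construct, for every problem, a code that yields a fully empirical risk bound and an individual-sequence regret bound.
\end{abstract}

\section{Introduction}

This paper treats four questions about learning with an arbitrary bounded loss:
\begin{enumerate}
\item[(A)] Is there a complexity of Rademacher or Shtarkov type that is small if \emph{and only if} learning is possible?
\item[(B)] Can it be much easier to estimate the optimal risk than to attain it?
\item[(C)] Can that complexity always be converted into a code, and so into a risk bound computable from the data?
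\item[(D)] How tight can the relation between complexity and sample size be?
\end{enumerate}
The answers form a cycle, in which each arrow reads `implies':
\[
\text{small }\comp
\xrightarrow{\text{Thm.~\ref{thm:main}}}\text{learnable}
\longrightarrow\text{optimal risk estimable}
\xrightarrow{\text{Thm.~\ref{thm:value}}}\text{small }\comp .
\]
The middle arrow is hold-out validation. The outer two are, to our knowledge, new.

Our starting point is the work of Gr\"unwald and Mehta \cite{GM}. They observed that Rademacher complexity and the Shtarkov integral both measure how well a model fits noise, related the two, and bounded excess risk by a complexity that also covers PAC-Bayesian and minimum description length (MDL) bounds. The Shtarkov integral has since been estimated more sharply for Gaussian and sequential models \cite{Mou,JPR}. What has been missing is a measure of noise fitting that is large on every hard problem \emph{and} small on every easy one.

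\paragraph{Problem A: A Two-Sided Complexity}
For binary classification and real-valued prediction, the VC and fat-shattering dimensions characterize learning, by way of uniform convergence \cite{ABCH}. For general losses that route is closed: there are learnable problems in which uniform convergence fails and every empirical risk minimizer (ERM) overfits \cite{SSSS,BL}. The known characterizations ask for an object that is almost a learner already, such as a stable approximate ERM \cite{SSSS} or an approximate compression scheme \cite{DMY}. On unrestricted outcome spaces, learnability can even be independent of the axioms of set theory \cite{BHMSY}.

Shalev-Shwartz et al.\ \cite{SSSS} found a necessary condition for proper learning: the minimal training \emph{error} must approach the optimal risk, whatever happens to the minimizer. The same gap lower bounds regret in online learning \cite{AABR}. Theorem~\ref{thm:main} shows that this condition is also sufficient, at a price proportional to the number of bits in one outcome. The resulting complexity involves no estimator and is tested on one distribution at a time. Its two bounds have the same shape as the classical bounds for the fat-shattering dimension.

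\paragraph{Problem B: Estimating and Attaining the Optimal Risk}
Under distributional assumptions, the optimal risk of a $d$-dimensional linear model can be estimated from about $\sqrt d$ outcomes, although learning takes $d$ \cite{KV}. For binary classification, distribution-free lower bounds for testing are given in \cite{BFH}, and reductions from learning to refutation in \cite{Vad,KLi}. Theorem~\ref{thm:value} covers all bounded losses, and proper as well as improper learning. At fixed accuracy and without distributional assumptions, estimation saves at most logarithmic factors.

\paragraph{Problem C: Codes and Empirical Bounds}
A sample compression scheme turns a given learner into a code \cite{DMY}. Theorem~\ref{thm:code} builds a code without a learner, from the increments of the minimal training loss. Minimizing the associated bound is an explicit convex program.

\paragraph{Problem D: Tightness}
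Theorem~\ref{thm:tight} shows that each side of the main inequality is attained up to constants. In particular, the factors $\log|\cZ|$ and $\gamma^{-2}$ are needed simultaneously.

\paragraph{Scope and Limitations}
We assume no convexity, no Bernstein condition and no bound on the size of the model. We do assume a finite outcome space, and Theorem~\ref{thm:tight} shows that some such restriction is unavoidable. The complexity determines the sample size only up to the stated factors, so it does not give exact rates in $\gamma$, and specialized analyses remain sharper where they apply. We make no claim of computational efficiency.

\paragraph{Contents}
Section~\ref{sec:notion} defines the complexity. Sections~\ref{sec:first} and~\ref{sec:second} contain the two main results. Section~\ref{sec:app} treats codes and tightness, and Section~\ref{sec:disc} discusses related techniques and open problems. The longer proofs are in the appendix.

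\section{The Complexity Notion}\label{sec:notion}

\subsection{Preliminaries}

A \emph{problem} consists of a finite outcome space $\cZ$, a set of actions $\cA$, a nonempty model $\cF\subseteq\cA$, and losses $\ell_a(z)\in[0,1]$. It is \emph{proper} if $\cA=\cF$; this is Vapnik's general setting. We take $\cA$ finite for convenience. No bound depends on $|\cA|$, and an infinite set of loss vectors in $[0,1]^{\cZ}$ can be approximated uniformly by finite ones.

As in \cite{GM}, an estimator $\hat a$ maps a sample to a distribution on actions, whose loss is the average loss. Logarithms are natural. For a distribution $Q$ on $\cZ$ and a sequence $z^l$, put
\[
H(Q)=\min_{a\in\cA}\E_Q[\ell_a],\qquad
L^*(Q)=\min_{f\in\cF}\E_Q[\ell_f],\qquad
\Phi(z^l)=\min_{f\in\cF}\sum_{i=1}^l\ell_f(z_i).
\]
Here $H$ is the generalized entropy of \cite{GD}. We have $H\le L^*$, with equality for proper problems. The minimax excess risk and the sample complexity are
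\[
\cE_n=\min_{\hat a}\max_P\Big\{\E_{Z^n\sim P^n}\E_{Z\sim P}[\ell_{\hat a(Z^n)}(Z)]-L^*(P)\Big\},
\qquad n(\gamma)=\inf\{n\ge0:\cE_n\le\gamma\}.
\]

\subsection{The Complexity Measure}

\begin{definition}
The \emph{overfit} of $\cF$ on $l$ outcomes from $Q$, and the \emph{complexity} at scale $\gamma\ge0$, are
\[
O_l(Q)=l\,H(Q)-\E_{Z^l\sim Q^l}[\Phi(Z^l)],\qquad
\comp(\gamma)=\sup_{l\ge0}\,\sup_Q\,\{O_l(Q)-\gamma l\}.
\]
\end{definition}

A forecaster who knows $Q$ expects to lose $lH(Q)$. Whatever the model gains over this forecaster in hindsight comes from fitting noise. Taking $l=0$ shows that $\comp(\gamma)\ge0$. The next proposition relates the overfit to the complexities unified in \cite{GM}. The $\epsilon_i$ are independent uniform signs.

\begin{proposition}\label{prop:relations}
\textup{(i)} For $0/1$-loss, with $\cA$ the set of all $\pm1$-valued classifiers, the maximum of $O_l(Q)$ over all $Q$ with a given marginal for $X$ is $\frac12\E\max_{f\in\cF}\sum_{i\le l}\epsilon_if(X_i)$.

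\textup{(ii)} For log-loss (unbounded, but with the same definitions), with $\cA$ the set of all distributions, $O_l(Q)=\log S-\KL(Q^l\,\|\,p_{\rm nml})$. Here $S=\sum_{z^l}\max_f\prod_if(z_i)$ is the Shtarkov sum and $p_{\rm nml}(z^l)=S^{-1}\max_f\prod_if(z_i)$.

\textup{(iii)} For a proper problem, let $f^*$ minimize the risk under $Q$ and let $R_f=\sum_{i\le l}(\ell_f-\ell_{f^*})(Z_i)$. Let $S_\eta=\E\max_f\big(e^{-\eta R_f}/\E e^{-\eta R_f}\big)$ be the Shtarkov integral of \cite{GM}. Then, for every $\eta>0$,
\[
O_l(Q)\le\min\Big\{2\E\max_f\sum_{i\le l}\epsilon_i\ell_f(Z_i),\ \ \frac{\log S_\eta}{\eta}+\frac{l\eta}{2}\Big\}.
\]
\end{proposition}

\begin{proof}
(i) Generate each label as the Bayes label with probability $|\E[Y\mid X]|$, and as a uniform sign otherwise. On points of the first kind no classifier beats the Bayes rule. The other points contribute half the Rademacher average of a subsample, which is at most half that of the whole sample. Pure noise gives equality. Part (ii) follows by substitution. For (iii), note that $O_l(Q)=\E\max_f(-R_f)$. The first bound is symmetrization. The second follows from Jensen's inequality and Hoeffding's bound $\E e^{-\eta R_f}\le e^{l\eta^2/2}$.
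\end{proof}

The bounds in (iii) can be very loose. If $\cF$ contains all loss vectors in $\{0,1\}^{\cZ}$, then $\comp(0)=0$ and learning is trivial, while the Rademacher average is linear in $l$ for $l\le|\cZ|$ and uniform $Q$.

\section{First Main Result: The Complexity Characterizes Learning}\label{sec:first}

\begin{theorem}\label{thm:main}
For every problem and all $\gamma\ge0$ and $n\ge0$,
\begin{align}
\comp(\gamma)&\le n(\gamma),\label{eq:lower}\\
\cE_n&\le\gamma+4\sqrt{\frac{\comp(\gamma)\,\log(2|\cZ|)}{n+1}}.\label{eq:upper}
\end{align}
In particular, $n(\gamma)\le64\,\comp(\gamma/2)\log(2|\cZ|)/\gamma^2$ for $\gamma>0$.

If $P$ is known to lie in a family $\cP$, then \eqref{eq:upper} holds for the minimax excess risk over $\cP$, with the supremum in $\comp$ restricted to the convex hull of $\cP$, and with $\log|\cZ|$ replaced by $b(\cP)=\inf_\mu\sup_{P\in\cP}\KL(P\|\mu)$.
\end{theorem}

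The quantity $b(\cP)$ is at most the log Shtarkov sum of $\cP$ for a \emph{single} outcome. In supervised learning with a known input distribution, it is at most the logarithm of the number of labels, however large the input space.

\begin{proof}[Proof of \eqref{eq:lower}]
Let $\hat a$ have excess risk at most $\gamma$ at sample size $n$. Draw $Z^l\sim Q^l$ with $l\ge1$, and let $P$ be its empirical distribution, so that $lL^*(P)=\Phi(Z^l)$. Run $\hat a$ on $n$ draws from $P$, obtained by sampling indices. The outcomes at the undrawn indices are independent of the output, so each has expected loss at least $H(Q)$. Hence $lH(Q)-n\le\E\Phi(Z^l)+\gamma l$.
\end{proof}

This is the usual no-free-lunch argument. Inequality \eqref{eq:upper} says that the argument is complete: up to the stated factors, every hard problem is already hard for the empirical distribution of an i.i.d.\ sample from one fixed $Q$.

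We prove \eqref{eq:upper} in three steps. The idea is that a sample from the Bayesian predictive distribution can be found, almost entirely, inside a sample from the truth. The model must then fit it nearly as well as it fits the truth.

\paragraph{First step: Passing to a prior.}
Estimators form a compact convex set on which the risk is affine. By the minimax theorem, it suffices to bound the Bayes excess risk for each finitely supported prior on $\cP$. Draw $P$ from such a prior, let $f_P\in\cF$ attain $L^*(P)$, and let $Z,Z_1,Z_2,\dots$ be i.i.d.\ from $P$. Given all of these, let $U\in\{0,1\}$ have mean $\ell_{f_P}(Z)$. Define
\[
N_t(z,u)=\Pr(Z=z,U=u\mid Z^t),\quad M_t(z)=N_t(z,0)+N_t(z,1),\quad \beta_t(z)=\frac{N_t(z,1)}{M_t(z)},
\]
with $0/0=0$. Then $N_t$ and $M_t$ are martingales, and $M_t$ lies in the convex hull of $\cP$. The Bayes risk after $t$ outcomes is $\E H(M_t)$, and $\E U=\E L^*(P)$. The mutual information $I_t=I((Z,U);Z^t)$ is nondecreasing in $t$, and for $j\ge t$,
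\begin{equation}\label{eq:info}
\E\KL(N_j\|N_t)=I_j-I_t,\qquad I_j\le I((Z,U);P)\le b:=b(\cP)+\log2\le\log(2|\cZ|).
\end{equation}

\paragraph{Second step: Extracting noise from the future data.}
Given $Z^t$, the future outcomes have marginal law $M_t$ but are dependent. Rejection sampling removes the dependence. Let $\emptyset$ be a blank symbol with zero loss.

\begin{lemma}\label{lem:thin}
Fix $t\ge0$. On an extended probability space there are $Y_t,Y_{t+1},\ldots\in\cZ\cup\{\emptyset\}$ which, given $Z^t$, are i.i.d.\ with $\Pr(Y_j=z\mid Z^t)=M_t(z)/2$ for $z\in\cZ$, and which satisfy
\begin{equation}\label{eq:thin}
2\E[\ell_{f_P}(Y_j)]\le\E\sum_z\Big[M_t(z)\beta_j(z)+\big(M_t(z)-2M_j(z)\big)_+\Big].
\end{equation}
\end{lemma}

\paragraph{Third step: The cost of extraction is of second order.}
A comparison in total variation would cost $\sqrt{I_j-I_t}$. The first-order term, however, is a martingale increment and has mean zero.

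\begin{lemma}\label{lem:second}
The right-hand side of \eqref{eq:thin} is at most $\E L^*(P)+4(I_j-I_t)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:main}.

\begin{proof}[Proof of \eqref{eq:upper}]
Assume $\comp(\gamma)<\infty$ and fix $k\ge1$. Let $Y$ be the sequence of nonblank symbols among $Y_t,\dots,Y_{t+k-1}$. Given $Z^t$, its length has mean $k/2$, and given also its length it is i.i.d.\ from $M_t$. The definition of $\comp$ therefore bounds $\E\Phi(Y)$ from below. Evaluating $f_P$ on $Y$ and using the two lemmas bounds it from above:
\[
\frac k2\big(\E H(M_t)-\gamma\big)-\comp(\gamma)\ \le\ \E\Phi(Y)\ \le\ \frac k2\E L^*(P)+2\sum_{i=0}^{k-1}(I_{t+i}-I_t).
\]
By \eqref{eq:info} and telescoping, $\sum_{t=0}^n(I_{t+i}-I_t)\le ib$. So for some $t\le n$,
\[
\E H(M_t)-\E L^*(P)\le\gamma+\frac{2\,\comp(\gamma)}{k}+\frac{2(k-1)b}{n+1}.
\]
The left side is the Bayes excess risk of an estimator that uses $t\le n$ outcomes. Take $k=\max\{1,\lceil\sqrt{\comp(\gamma)(n+1)/b}\,\rceil\}$.
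\end{proof}

The proof uses the minimal training loss but never plays a minimizer of it. This is why the failure of ERM is no obstacle.

\section{Second Main Result: Estimating the Optimal Risk Is as Hard as Learning}\label{sec:second}

Theorem~\ref{thm:main} ties learning to one estimate of the optimal risk, namely $\Phi(Z^n)/n$. We now show that no other estimate does much better.

\begin{definition}
A statistic $T:\cZ^n\to[0,1]$ is an \emph{$\varepsilon$-evaluator} if, for every $P$,
\[
H(P)-\varepsilon\le\E_{P^n}[T]\le L^*(P)+\varepsilon .
\]
\end{definition}

For a proper problem this asks only that $T$ estimate the optimal risk with bias at most $\varepsilon$. Its variance is unrestricted. An estimator with excess risk $\varepsilon$ yields an evaluator, namely its loss on one further outcome.

\begin{theorem}\label{thm:value}
There is a universal constant $C$ with the following property. Let $n\ge1$, $0<\varepsilon\le1/2$ and $\tau=\log(2n/\varepsilon)$. If a problem has an $\varepsilon$-evaluator on $n$ outcomes, then
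\[
\comp(3\varepsilon)\le C(n+\tau)\tau,
\qquad\text{and hence}\qquad
n(4\varepsilon)\le\frac{16\,C(n+\tau)\tau\,\log(2|\cZ|)}{\varepsilon^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:value}. It constructs two random distributions that $n$ outcomes cannot tell apart. One is a small perturbation of $Q$. The other consists of atoms drawn from $Q$, so that the model overfits it. The construction adapts the moment matching used for support-size estimation \cite{VV,WY}.

A logarithm in the first bound is necessary. For the model of all classifiers on $r$ points, $\comp$ has order $r$ at any small fixed scale. The optimal risk is then an affine function of an $\ell_1$ distance, which can be estimated to fixed accuracy from $O(r/\log r)$ outcomes \cite{VV}.

\section{Properties and Applications of $\comp$}\label{sec:app}

\subsection{A Code for Every Problem}

The estimator behind Theorem~\ref{thm:main} comes from the minimax theorem. We now give an explicit one, with a worse dependence on $\gamma$.

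Fix $k\ge1$. The \emph{codewords} are the sequences $s\in\cZ^{k-1}$, each with codelength $\kappa=(k-1)\log|\cZ|$. Codeword $s$ describes the function
\[
g_s(z)=\Phi(s,z)-\Phi(s)\in[0,1].
\]
For a `posterior' $\rho$ on codewords, put
\[
g_\rho=\E_{s\sim\rho}[g_s],\qquad c(\rho)=\max_M\{H(M)-\E_M[g_\rho]\},
\]
where $M$ ranges over distributions on $\cZ$. The penalty $c$ is convex and does not depend on the data. By the minimax theorem there is a randomized action $a_\rho$ with
\begin{equation}\label{eq:dom}
\ell_{a_\rho}(z)\le c(\rho)+g_\rho(z)\qquad\text{for all }z\in\cZ .
\end{equation}

\begin{theorem}\label{thm:code}
Let $\gamma\ge0$ and $\Delta=\gamma+\comp(\gamma)/k$.

\textup{(i)} For every $P$ there is a $\rho$ with $c(\rho)+\E_P[g_\rho]\le L^*(P)+\Delta$.

\textup{(ii)} Let $\xi=\sqrt{(\kappa+\log(2/\delta))/(2n)}$, and let $\hat\rho$ minimize the empirical quantity
\[
B(\rho)=c(\rho)+\frac1n\sum_{i=1}^n g_\rho(Z_i)+\xi .
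\]
For every $P$, with probability at least $1-\delta$,
\[
\E_P[\ell_{a_{\hat\rho}}]\ \le\ B(\hat\rho)\ \le\ L^*(P)+\Delta+2\xi .
\]

\textup{(iii)} For every $n$, some sequential strategy has cumulative loss at most $\Phi(z^n)+n\Delta+\sqrt{n\kappa/2}$ on every sequence $z^n$.
\end{theorem}

\begin{proof}
(i) The function $H(M)+\E_P[g_\rho]-\E_M[g_\rho]$ is concave in $M$ and linear in $\rho$. By the minimax theorem, $\rho$ may therefore depend on $M$. Let $\rho$ draw $j$ uniformly from $\{0,\dots,k-1\}$, and then draw $j$ outcomes from $P$ and $k-1-j$ from $M$. Since $\Phi$ is symmetric, the sum over $j$ telescopes:
\[
\E_P[g_\rho]-\E_M[g_\rho]=\frac{\E_{P^k}[\Phi]-\E_{M^k}[\Phi]}{k}\le L^*(P)-H(M)+\Delta .
\]

(ii) By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirical mean of every $g_s$ is within $\xi$ of its expectation. The same then holds for every $g_\rho$. Apply \eqref{eq:dom} and (i).

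(iii) For $k=1$ there is only one $\rho$, and we play $a_\rho$ throughout. Otherwise let $\pi$ be uniform on codewords, let $\eta=\sqrt{8\kappa/n}$, and set
\[
\Psi_t(\rho)=t\,c(\rho)+\sum_{i\le t}g_\rho(z_i)+\KL(\rho\|\pi)/\eta .
\]
In round $t$ play $a_{\rho_t}$, where $\rho_t$ minimizes $\Psi_{t-1}+c$. By convexity of $c$, this objective exceeds its minimum by at least $\KL(\rho\|\rho_t)/\eta$. The Gibbs variational formula and Hoeffding's lemma then give
\[
\min\Psi_t\ge\min\Psi_{t-1}+c(\rho_t)+g_{\rho_t}(z_t)-\eta/8 .
\]
Sum over $t$. In both cases, conclude by \eqref{eq:dom} and by (i) applied to the empirical distribution of $z^n$.
\end{proof}

Part (i) plays the role of the Sauer--Shelah lemma. With $k$ of order $\comp(\gamma)/\gamma$, it replaces the loss, at a cost of $O(\gamma)$, by a penalized surrogate for which uniform convergence does hold.

\begin{corollary}\label{cor:equiv}
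Consider problems indexed by $d$ whose outcomes are strings of $\mathrm{poly}(d)$ bits. If one of the following quantities is polynomially bounded in $d$ and $1/\gamma$, then all are:
\textup{(a)} $\comp(\gamma)$;
\textup{(b)} the sample complexity $n(\gamma)$;
\textup{(c)} the least sample size of a $\gamma$-evaluator;
\textup{(d)} the least horizon at which the minimax individual-sequence regret is at most $\gamma$ per round.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:code}(iii) gives (a)$\Rightarrow$(d). Online-to-batch conversion gives (d)$\Rightarrow$(b), and one held-out outcome gives (b)$\Rightarrow$(c). Theorem~\ref{thm:value} gives (c)$\Rightarrow$(a).
\end{proof}

\subsection{Tightness of the Bounds}

\begin{theorem}\label{thm:tight}
\textup{(i)}~Let $0<\gamma\le1/192$, let $d\ge12$ be a multiple of $4$, and let $r$ be an integer with $1/(8\gamma)\le r\le2^d$. There is a problem with $|\cZ|=r4^d$ and
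\[
\comp(\gamma/2)\le1600\,\gamma^2r,\qquad n(\gamma)>rd/8 .
\]

\textup{(ii)} For $0<\gamma\le1/64$ and every integer $r\ge1$, there is a problem with $\comp(\gamma)\ge\gamma r$ and $n(\gamma)\le\lceil64\gamma r\rceil$.

\textup{(iii)} There is a sequence of proper problems along which $\comp(\gamma)$ stays bounded for every $\gamma>0$, while $n(1/5)\to\infty$.
\end{theorem}

Part (i) matches the upper bound on $n(\gamma)$ in Theorem~\ref{thm:main} up to a universal constant, and part (ii) matches the lower bound. Part (iii) shows that the dependence on $|\cZ|$ cannot be dropped even for proper problems. The proofs are in Appendix~\ref{app:tight}.

\section{Discussion and Future Work}\label{sec:disc}

Several ingredients have precedents. Averaging \eqref{eq:info} over $t$ is the pinning, or correlation-rounding, argument of \cite{Mon,RT}. Blanc and Valiant \cite{BV} used that argument, with a similar logarithm of the domain size, to compare adaptive and oblivious contamination. What we add is the coupling with the minimal training loss and the second-order cancellation that makes the bound sharp.

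The closest relatives of Theorem~\ref{thm:code} are the reductions of Vadhan \cite{Vad} and of Kothari and Livni \cite{KLi}. They turn a refuter for a Boolean class into an improper learner, by a hybrid argument and boosting. Our use of the minimax theorem over distributions on outcomes follows the regularity lemma of Trevisan, Tulsiani and Vadhan \cite{TTV}. In Corollary~\ref{cor:equiv}, the equivalence of (b) and (d) already follows from approximate compression \cite{DMY}; the new content is that (a) or (c) suffices.

The example in Theorem~\ref{thm:tight}(i) is suggested by the contrast between testing and learning stabilizer states \cite{GNW}. The one in (iii) uses the hyperbolic pseudomanifolds of \cite{JS}, which Brukhim et al.\ \cite{BCDMY} brought into learning theory to separate the Natarajan and DS dimensions.

The examples in (i) and (ii) are improper, and we do not know the optimal factors for proper problems. It is open whether the minimax excess risk of every proper problem equals $\sup_QO_n(Q)/n$ up to factors polylogarithmic in $n$ and $|\cZ|$, in the risk and in the sample size. It is also open to extend Theorem~\ref{thm:main} to unbounded log-loss, where Proposition~\ref{prop:relations}(ii) identifies the candidate complexity.

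\section*{Glossary}
\begin{tabular}{ll}
$H(Q)$, $L^*(Q)$ & least risk over all actions; least risk over the model\\
$\Phi(z^l)$ & least cumulative loss of the model on $z^l$\\
$O_l(Q)$ & overfit, $lH(Q)-\E\Phi(Z^l)$\\
$\comp(\gamma)$ & complexity, $\sup_{l,Q}\{O_l(Q)-\gamma l\}$\\
$\cE_n$, $n(\gamma)$ & minimax excess risk; sample complexity
\end{tabular}

\appendix
\section{Proofs}

\subsection{Lemmas for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
For each $j\ge t$, use fresh auxiliary randomness as follows. Accept $Z_{j+1}$, and set $Y_j=Z_{j+1}$, with probability
\[
\min\Big\{1,\frac{M_t(Z_{j+1})}{2M_j(Z_{j+1})}\Big\}.
\]
Given $Z^j$, the probability of rejection is
\[
r_j=1-\sum_z\min\{M_j(z),M_t(z)/2\}=\frac12+\sum_z\big(M_t(z)/2-M_j(z)\big)_+ .
\]
On rejection, set $Y_j=z$ with probability $(M_t(z)/2-M_j(z))_+/r_j$, and set $Y_j=\emptyset$ with the remaining probability.

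Let $\mathcal G_j$ be generated by $Z^j$ and the auxiliary randomness of earlier steps. That randomness is independent of $P$ and the data, so the law of $(P,Z_{j+1})$ given $\mathcal G_j$ is its law given $Z^j$. Hence
\[
\Pr(Y_j=z\mid\mathcal G_j)=\min\{M_j(z),M_t(z)/2\}+\big(M_t(z)/2-M_j(z)\big)_+=M_t(z)/2 .
\]
Since $Y_t,\dots,Y_{j-1}$ are $\mathcal G_j$-measurable, the $Y_j$ are i.i.d.\ given $Z^t$.

Given $\mathcal G_j$ and $Z_{j+1}=z$, the mean of $\ell_{f_P}(z)$ is $\beta_j(z)$, and acceptance is independent of $P$. Points produced on rejection have loss at most $1$. Therefore
\[
\E[\ell_{f_P}(Y_j)\mid\mathcal G_j]\le\sum_z\Big[\min\{M_j(z),M_t(z)/2\}\,\beta_j(z)+\big(M_t(z)/2-M_j(z)\big)_+\Big],
\]
which implies \eqref{eq:thin}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Suppressing $z$, write
\[
M_t\beta_j=M_t\beta_t+M_j(\beta_j-\beta_t)+(M_t-M_j)(\beta_j-\beta_t).
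\]
The first term, summed over $z$, has mean $\E U=\E L^*(P)$. The second equals $N_j(z,1)-M_j\beta_t$, which has mean zero given $Z^t$. It remains to bound the third term together with $(M_t-2M_j)_+$.

Put $x=M_t(z)$, $y=M_j(z)$, $a=|\sqrt x-\sqrt y|$, $\delta=|\beta_j-\beta_t|\le1$, and
\[
h(z)=\sum_{u\in\{0,1\}}\Big(\sqrt{N_j(z,u)}-\sqrt{N_t(z,u)}\Big)^2 .
\]
Expanding the squares, and using that Hellinger distance dominates total variation,
\[
h(z)=a^2+\sqrt{xy}\,\Big[\big(\sqrt{\beta_j}-\sqrt{\beta_t}\big)^2+\big(\sqrt{1-\beta_j}-\sqrt{1-\beta_t}\big)^2\Big]\ge a^2+\sqrt{xy}\,\delta^2 .
\]
Since $|x-y|=a^2+2a\min\{\sqrt x,\sqrt y\}\le a^2+2a(xy)^{1/4}$, we get
\[
|x-y|\,\delta\le2a^2+\sqrt{xy}\,\delta^2\le2h(z).
\]
Also $2a^2-(x-2y)=(\sqrt x-2\sqrt y)^2\ge0$, so $(x-2y)_+\le2h(z)$. Finally, $\sum_zh(z)\le\KL(N_j\|N_t)$, and \eqref{eq:info} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}

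Fix $Q$ and $l\ge2$. Put $D=\lceil3\log_2l\rceil+1$ and $s=4(n+D)$. We prove that
\begin{equation}\label{eq:goal}
O_l(Q)\le2\varepsilon l+576\,sD+7 .
\end{equation}
This suffices. Indeed, $sD=O((n+\log l)\log l)=O(n\sqrt l)$, so $O_l(Q)-3\varepsilon l$ is negative once $l$ exceeds a constant times $(n/\varepsilon)^2$. For smaller $l$ it is at most a constant times $(n+\tau)\tau$. The bound on $n(4\varepsilon)$ then follows from \eqref{eq:upper}.

Since $O_l(Q)\le l$, we may assume $l\ge576\,sD$. Put $\lambda=D/(12s)$ and $x_*=6/l$. Then $8D^2x_*/\lambda=576\,sD/l\le1$.

\paragraph{Weights.}
Let $x_0,\dots,x_D$ be the extremal points of the degree-$D$ Chebyshev polynomial, transported to $[x_*,\lambda]$. Lagrange interpolation gives weights $w_j$ such that
\begin{equation}\label{eq:lagrange}
p(0)=\sum_jw_j\,p(x_j)\qquad\text{for every polynomial $p$ of degree at most }D.
\end{equation}
In particular, $\sum_jw_j=1$. The weights alternate in sign, so applying \eqref{eq:lagrange} to the Chebyshev polynomial gives
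\[
\sum_j|w_j|=\cosh\Big(D\operatorname{arcosh}\Big(1+\frac{2x_*}{\lambda-x_*}\Big)\Big)\le\cosh\big(D\sqrt{8x_*/\lambda}\big)\le1+\frac{576\,sD}{l}.
\]
We used $\operatorname{arcosh}(1+u)\le\sqrt{2u}$, and $\cosh u\le1+u^2$ on $[0,1]$. Write $w_j^\pm$ for the positive and negative parts. Then
\[
\omega:=\sum_jw_j^-\le288\,sD/l\le1/2,\qquad \sum_jw_j^+=1+\omega .
\]

\paragraph{Two random measures.}
Let $\Pi(\nu)$ denote a Poisson random measure on $\cZ$ with intensity $\nu$. With independent summands, define
\[
\Lambda_0=Q+\sum_jx_j\,\Pi(w_j^-Q/x_j),\qquad\Lambda_1=\sum_jx_j\,\Pi(w_j^+Q/x_j).
\]
Each total mass $|\Lambda_i|$ has mean $1+\omega$ and variance at most $\lambda(1+\omega)$. Extend $H$ and $L^*$ to finite measures by homogeneity. Both are concave, and both are monotone because losses are nonnegative.

Given $\Lambda_i$, draw $\Pi(s\Lambda_i)$ and list its $N$ points in random order. If $N\ge n$, let $W_i$ be $N/s$ times the value of $T$ on the first $n$ points. Otherwise let $W_i=0$. Given $\Lambda_i$ and $N$, the points are i.i.d.\ from $\Lambda_i/|\Lambda_i|$. The evaluator property thus gives
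\begin{align}
\E W_0&\ge\E H(\Lambda_0)-(1+\omega)\varepsilon-\E[N\one\{N<n\}]/s\ \ge\ H(Q)-(1+\omega)\varepsilon-1/l,\label{eq:W0}\\
\E W_1&\le\E L^*(\Lambda_1)+(1+\omega)\varepsilon .\label{eq:W1}
\end{align}
In \eqref{eq:W0} we used $\Lambda_0\ge Q$, together with $n\le s/4$ and $\Pr(\mathrm{Poisson}(s)\le s/4)\le e^{-s/4}\le1/l$.

\paragraph{The model overfits $\Lambda_1$.}
For $x\ge x_*$, realize $\Pi(\nu/x)$ as a thinning of $\Pi(\nu/x_*)$. The conditional mean of $x\Pi(\nu/x)$ is then $x_*\Pi(\nu/x_*)$. By Jensen's inequality,
\[
\E L^*(\Lambda_1)\le x_*\E\Phi(Z^{N'}),
\]
where the $Z_i$ are i.i.d.\ from $Q$, and $N'$ is an independent Poisson variable with mean $(1+\omega)/x_*\le l/4$.

The sequence $B_m=\E\Phi(Z^m)/m\in[0,1]$ is nondecreasing, because $L^*$ is concave and an empirical distribution is the average of its leave-one-out versions. Moreover $\E[N'\one\{N'>l\}]=\E[N']\Pr(N'\ge l)$, and $\Pr(N'\ge l)\le1/l$ by Chebyshev's inequality. Hence
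\begin{equation}\label{eq:alt}
\E L^*(\Lambda_1)\le(1+\omega)(B_l+1/l).
\end{equation}

\paragraph{The two samples are indistinguishable.}
A point of weight $x_j$ produces a cluster of $\mathrm{Poisson}(sx_j)$ identical sample points. The summand $Q$ of $\Lambda_0$ produces $\mathrm{Poisson}(s)$ clusters of size one. Put $u_m(y)=e^{-y}y^{m-1}/m!$ for $m\ge1$. By Poisson marking, the numbers of clusters of sizes $m=1,2,\dots$ are independent Poisson variables. Their means under $\Lambda_0$ and $\Lambda_1$ are, respectively,
\[
s\,u_m(0)+s\sum_jw_j^-u_m(sx_j)\qquad\text{and}\qquad s\sum_jw_j^+u_m(sx_j).
\]
In both cases the cluster locations are i.i.d.\ from $Q$. So the two samples can be coupled to differ with probability at most
\[
\theta=s\sum_{m\ge1}\Big|u_m(0)-\sum_jw_j\,u_m(sx_j)\Big| .
\]
Expand each $u_m$ in powers of $y$. By \eqref{eq:lagrange}, the terms of degree at most $D$ cancel. The absolute values of the coefficients of $y^p$, summed over $m$, total at most $2^p/p!$. Since $sx_j\le D/12$ and $\sum_j|w_j|\le2$,
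\[
\theta\le2s\sum_{p>D}\frac{(D/6)^p}{p!}\le2s\sum_{p>D}2^{-p}=2s\,2^{-D}\le l^{-2}.
\]
Also $\E W_i^2\le\E|\Lambda_i|^2+\E|\Lambda_i|/s\le4$. The Cauchy--Schwarz inequality now gives $|\E W_0-\E W_1|\le4/l$.

Combining this with \eqref{eq:W0}, \eqref{eq:W1} and \eqref{eq:alt} yields $H(Q)-B_l\le2\varepsilon+2\omega+7/l$. Multiplying by $l$ proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\subsubsection*{Part (i)}

Put $\alpha=8\gamma\le1/24$ and $K=2^{3d/2}$. Let $V=\mathbb F_2^{2d}$ carry a nondegenerate symplectic form $[\cdot,\cdot]$. A \emph{Lagrangian} is a $d$-dimensional subspace on which the form vanishes. Let $\cZ=\{1,\dots,r\}\times V$, and call the first coordinate the \emph{cell}.

An element of $\cF$ picks a Lagrangian $F_c$ in each cell and has loss $\one\{v\notin F_c\}$ at $(c,v)$. The other actions pick in each cell an arbitrary set $S_c$ of at most $K$ points, and have loss $\alpha\one\{v\notin S_c\}$.

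\emph{The complexity is small.} Fix $Q$ and $l\ge1$. In a cell $c$ of total mass $Q_c$, call all but the $K$ heaviest points \emph{light}. Their masses $p_v$ are at most $Q_c/K$; let $q_c$ be their sum. Then $H(Q)\le\alpha\sum_cq_c$. Call the cell \emph{spread} if $q_c>2^{1-d/2}Q_c$.

The Hadamard matrix $((-1)^{[u,v]})_{u,v\in V}$ has operator norm $2^d$. So in a spread cell,
\[
\sum_{u,v\text{ light}}p_up_v(-1)^{[u,v]}\le2^dq_cQ_c/K\le q_c^2/2 .
\]
Two independent light points of that cell therefore have $[u,v]=1$ with probability at least $1/4$, and then no Lagrangian contains both. Split the $m_c$ light sample points of the cell into disjoint pairs. Since $\lfloor m/2\rfloor\ge m/3$ for $m\ge2$,
\[
\E\Phi(Z^l)\ge\sum_{c\text{ spread}}\frac{\E[m_c\one\{m_c\ge2\}]}{12}=\sum_{c\text{ spread}}\frac{lq_c\big(1-(1-q_c)^{l-1}\big)}{12}.
\]
If $(l-1)q_c\ge24\alpha$, the last summand is at least $\alpha lq_c$, because $1-e^{-u}\ge u/2$ on $[0,1]$. Otherwise $\alpha lq_c\le24\alpha^2+\alpha q_c$. Cells that are not spread have total light mass at most $2^{1-d/2}\le1/32$. Altogether,
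\[
O_l(Q)\le\alpha l/32+24\alpha^2r+\alpha .
\]
As $r\ge1/\alpha$, this gives $\comp(\gamma/2)\le25\alpha^2r=1600\gamma^2r$.

\emph{Learning is hard.} Choose the $F_c$ independently and uniformly, and let $P$ be uniform on $\{(c,v):v\in F_c\}$. Then $L^*(P)=0$. Let $n\le rd/8$ and let $(c,v)$ be a test point. With probability at least $1/2$, cell $c$ contains at most $d/4$ sample points. Condition on $c$ and on such a sample, and let $S$ be the span of the points in cell $c$.

Then $v\in S$ with probability at most $2^{-3d/4}$. Otherwise $v$ is uniform on $S^\perp\setminus S$, since by Witt's theorem the symplectic maps fixing $S$ pointwise act transitively on that set. The set has at least $2^{7d/4-1}$ elements. So any $K$ points contain $v$ with probability at most $2^{-3d/4}+2^{1-d/4}\le1/2$. Every action has loss at least $\alpha$ outside some set of $K$ points of the cell. Hence $\cE_n\ge\alpha/4>\gamma$.

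\subsubsection*{Part (ii)}

Put $\alpha=8\gamma\le1/8$ and $\cZ=\{1,\dots,r\}\times\{\pm1\}$. Let
\[
\cF=\{\pm2\alpha\}^r,\qquad\cA=\cF\cup\{-1,0,1\}^r,\qquad\ell_a(x,y)=(1-a_xy)/2 .
\]
For uniform $Q$ we have $H(Q)=1/2$. The model gains $\alpha$ on every input that occurs exactly once, and loses nothing on the others. Thus $O_r(Q)\ge\alpha r/e$, and $\comp(\gamma)\ge(8/e-1)\gamma r\ge\gamma r$.

Now let $a_x$ be the first label seen at $x$, and let $a_x=0$ if $x$ is unseen. Write $p_x=P(X=x)$ and $m_x=\E[Y\mid X=x]$. Input $x$ is seen with probability $\sigma_x=1-(1-p_x)^n\ge np_x/(1+np_x)$. The excess risk is
\[
\sum_{x:\,p_x>0}p_x\Big(\alpha|m_x|-\frac{\sigma_xm_x^2}{2}\Big)\le\sum_{x:\,p_x>0}\frac{p_x\alpha^2}{2\sigma_x}\le\frac{\alpha^2}{2}\Big(1+\frac rn\Big).
\]
This is at most $\gamma$ when $n\ge64\gamma r$.

\subsubsection*{Part (iii)}

We use the following theorem of Januszkiewicz and \'Swi\c{a}tkowski \cite{JS}. For every $D\ge2$ there is a nonempty finite simplicial complex such that all facets have $D$ vertices, every face with $D-1$ vertices lies in exactly two facets, the faces are exactly the cliques of its graph, and that graph has no induced $4$-cycle. Let $\cZ$ be the vertex set, let $\cA=\cF$ be the set of cliques, and let $\ell_a(z)=\one\{z\notin a\}$.

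\emph{Learning is hard.} Let $P$ be uniform on a uniformly random facet $\sigma$, so that $L^*(P)=0$. For $v\in\sigma$, let $\sigma'=(\sigma\setminus\{v\})\cup\{v'\}$ be the other facet containing $\sigma\setminus\{v\}$. The vertices $v$ and $v'$ are not adjacent, since no clique has $D+1$ vertices.

The map $(\sigma,v)\mapsto(\sigma',v')$ is an involution. It preserves the law of the sample on the event that the test point is unseen. Every action has loss $1$ on at least one of $v$ and $v'$. Hence $\cE_n\ge\frac12(1-1/D)^n\ge\frac14$ for $n\le D/2$.

\emph{The complexity is bounded.} Fix $Q$, let $\mu=1-H(Q)$ be the largest mass of a clique, and put $\zeta=\gamma/3$. Write $N[v]$ for the closed neighbourhood of $v$. Let $\sigma$ be a clique of sample points. Start with $C=\cZ$. While some $v\in\sigma$ has $Q(C\setminus N[v])\ge\zeta$, replace $C$ by $C\cap N[v]$. This stops after at most $1/\zeta$ steps, and then
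\[
\sigma\subseteq C':=\{v\in C:Q(C\setminus N[v])<\zeta\}.
\]
If $C'$ is a clique, then $Q(C')\le\mu$. Otherwise $C'$ contains two distinct nonadjacent vertices $u,v$. Their common neighbourhood is a clique, because there is no induced $4$-cycle. So $Q(C')\le Q(C)\le\mu+2\zeta$.

The set $C'$ is determined by the outcomes at a sequence of at most $1/\zeta$ indices. There are at most $(l+1)^{1/\zeta}$ such sequences, and for each one the other outcomes are independent of $C'$. The sub-Gaussian maximal inequality therefore gives
\[
O_l(Q)=\E\max_{a\in\cF}\#\{i\le l:Z_i\in a\}-l\mu\le2\zeta l+\frac1\zeta+\sqrt{\frac{l\log(l+1)}{2\zeta}} .
\]
Subtracting $\gamma l=3\zeta l$ and maximizing over $l$ bounds $\comp(\gamma)$ by a function of $\gamma$ alone.\qed

\end{document}
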